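# A Short Proof of the Convergence Rate of GRock

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the $O(1/k)$ rate of GRock, the parallel greedy coordinate descent method of Peng, Yan and Yin for $\ell_1$-regularized convex problems. We assume their quadratic upper bound on the loss, a block spectral radius below 2, and bounded iterates. Boundedness is automatic when the regularization weight is positive and the loss is bounded below. The proof moves one subgradient into the loss, which turns each iteration into a greedy step on a smooth function. It covers every partition into blocks. For equal blocks it improves the published constant, once a missing curvature factor is restored. Two examples show that the published bound needs this factor, and a restriction on block sizes, if its undefined constant is the Euclidean distance from the iterates to the solution.**

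***Keywords*—sparse optimization, $\ell_1$ minimization, greedy coordinate descent, Gauss–Southwell rule, GRock**

## I. Introduction

Large sparse optimization problems, such as LASSO and sparse logistic regression, are often solved by changing a few coordinates at a time. GRock, introduced by Peng, Yan and Yin [1], does so greedily and in parallel. Their main theorem [1, Theorem IV.2] is an explicit $O(1/k)$ bound on the objective error, for a convex loss with a quadratic upper bound and a block spectral radius below 2. This paper proves that theorem from first principles.

Our proof rests on one observation. The proximal step produces a subgradient of the $\ell_1$ norm. Adding the corresponding linear function to the loss gives a smooth function below the objective, and the GRock step is exactly a greedy coordinate gradient step for this function. The rest of the objective is a sum of nonnegative terms, one per coordinate, and updating a coordinate erases its term.

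The existing analyses of this selection rule need more. The closest is that of Hong, Wang, Razaviyayn and Luo [2, Section 3], which updates one block per iteration. It consists of a descent lemma, a separate cost-to-go lemma, and a quadratic recursion. The cost-to-go lemma uses a bound on the gradient over a level set, and it does not yield the constant of [1]. Scherrer, Tewari, Halappanavar and Haglin [3] treat parallel updates, but in the regularized case they import the cost-to-go estimate, with an unspecified constant, from Dhillon, Ravikumar and Tewari [4]. Karimireddy, Koloskova, Stich and Jaggi [5] obtain dimension-free bounds for a modified serial method by counting good and bad steps. The proof in [1] is in supplementary material that we have not seen, so our comparison is with these published arguments.

We keep the outline of [2], but its two lemmas become two readings of one inequality, and its recursion becomes a telescoping sum. We need no gradient bound, no comparison of gradients at different points, and no cases according to signs. The individual tools are known. The optimality condition for the proximal step is used in [2], [3], and the estimates for the smooth part are standard [6]. That the smooth analysis applies where the regularizer is linear is noted in [7, Section 8.1] and used in [5]. Our remainder is the Bregman distance of the $\ell_1$ norm [8], and the weights in the final sum come from the analysis of the Frank–Wolfe method [9].

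The bound in [1] contains a constant $C$ that is not defined there. We take $C$ to bound the distance from the iterates to a solution, so our results concern bounded iterates. With this reading, we obtain the printed bound for equal blocks and curvature constant $\beta\le1$, which includes both losses considered in [1]. For any other $\beta$ or partition, we obtain it with an explicit different value of $C$. Section V shows that the printed bound can fail in those cases if $C$ is left unchanged.

## II. Problem formulation and the GRock iteration

Consider

$$\min_{\mathbf x\in\mathbb R^n}\ F(\mathbf x)=\lambda\|\mathbf x\|_1+f(\mathbf x),\qquad f(\mathbf x)=L(\mathbf{Ax},\mathbf b), \tag{1}$$

where $\lambda\ge0$, $f$ is convex and differentiable, and a solution $\mathbf x^*$ exists. We write $\|\cdot\|$ for the Euclidean norm. As in [1], there is $\beta>0$ such that

$$f(\mathbf x+\mathbf v)\le f(\mathbf x)+\nabla f(\mathbf x)^T\mathbf v+\frac\beta2\|\mathbf{Av}\|^2\quad\text{for all }\mathbf x,\mathbf v. \tag{2}$$

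The square loss allows $\beta=1$ and the logistic loss allows $\beta=1/4$. The normalization of the columns of $\mathbf A$ made in [1] will not be needed.

The coordinates are partitioned into $N$ nonempty blocks of sizes $n_1,\dots,n_N$, and $P\in\{1,\dots,N\}$ is fixed. At a point $\mathbf x$, put $\mathbf g=\nabla f(\mathbf x)$ and

$$d_i=\arg\min_{t}\ \lambda|x_i+t|+g_it+\frac\beta2t^2,\qquad i=1,\dots,n. \tag{3}$$

Algorithm 1 restates the method of [1]. Ties may be broken arbitrarily.

---

**Algorithm 1** GRock

1. Start from $\mathbf x^0=0$. For $k=0,1,\dots$, perform steps 2–5.
2. Compute $\mathbf d$ from (3) at $\mathbf x=\mathbf x^k$.
3. In each block $j$, find the largest value $m_j$ of $|d_i|$ and one coordinate attaining it.
4. Let $\mathcal P$ index $P$ blocks with the largest $m_j$. Let $\boldsymbol\delta$ equal $\mathbf d$ at their $P$ chosen coordinates, and zero elsewhere.
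5. Set $\mathbf x^{k+1}=\mathbf x^k+\boldsymbol\delta$.

---

The *block spectral radius* $\rho_P$ is the largest eigenvalue of any $P\times P$ principal submatrix of $\mathbf A^T\mathbf A$ whose indices lie in distinct blocks. Directly from the definitions,

$$\mathbf d^T\boldsymbol\delta=\|\boldsymbol\delta\|^2=\sum_{j\in\mathcal P}m_j^2,\qquad \|\mathbf A\boldsymbol\delta\|^2\le\rho_P\|\boldsymbol\delta\|^2. \tag{4}$$

## III. Convergence of GRock

Write $h_k=F(\mathbf x^k)-F(\mathbf x^*)$. Given $C\ge0$, define

$$a=\frac{(2-\rho_P)\beta}{2},\qquad \nu=\max\Big\{\frac nP,\,n_1,\dots,n_N\Big\},\qquad K=C\sqrt\nu+\frac{2\lambda}{\beta}\sqrt{(n-P)(\nu-1)}.$$

**Lemma III.1.** *In the setting of Section II, let $s_k=\|\mathbf x^{k+1}-\mathbf x^k\|$. Then*

$$h_{k+1}+as_k^2\le h_k. \tag{5}$$

*If $\|\mathbf x^k-\mathbf x^*\|\le C$, then also*

$$h_{k+1}+as_k^2\le\beta Ks_k. \tag{6}$$

Inequality (5) is the $\ell_1$ case of [1, Lemma IV.1]. We prove it along with (6) in Section IV, where the next theorem is also proved.

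**Theorem III.2.** *In the setting of Section II, assume $\rho_P<2$ and $\|\mathbf x^k-\mathbf x^*\|\le C$ for all $k$. Then, for every $k\ge1$,*

$$F(\mathbf x^k)-F(\mathbf x^*)\le\frac{2\beta K^2}{2-\rho_P}\cdot\frac1{k+1}. \tag{7}$$

*If no block has more than $n/P$ coordinates, in particular if the blocks are equal, then*

$$K=C\sqrt{\frac nP}+2\frac\lambda\beta\,\frac{n-P}{\sqrt P}. \tag{8}$$

A finite $C$ exists whenever $\lambda>0$ and $f$ is bounded below. Indeed, (5) gives $\lambda\|\mathbf x^k\|_1\le F(0)-\inf f$, and $\mathbf x^*$ obeys the same bound. Hence $C=2(F(0)-\inf f)/\lambda$ will do.

For comparison, the bound printed in [1, Theorem IV.2] is

$$F(\mathbf x^k)-F(\mathbf x^*)\le\frac{2\Big(C\big(2\rho_n+\sqrt{n/P}\big)+2\frac\lambda\beta\frac{n-P}{\sqrt P}\Big)^2}{2-\rho_P}\cdot\frac1k, \tag{9}$$

where we read $\rho_n$ as the spectral radius of $\mathbf A^T\mathbf A$. Since $\rho_n\ge0$, Theorem III.2 implies it as follows.

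a. If no block exceeds $n/P$ coordinates and $\beta\le1$, then (9) holds as printed. It remains true with the term $2\rho_n$ deleted and $k$ replaced by $k+1$.

b. For the same partitions and any $\beta$, these statements hold with the right side multiplied by $\beta$.

c. For every partition and every $\beta$, (9) holds as printed with the constant $K\sqrt{\beta P/n}$ in the role of $C$.

## IV. Proofs by reduction to the smooth case

### A. One iteration

*Proof of Lemma III.1.* Write $\mathbf x=\mathbf x^k$ and $\mathbf x^+=\mathbf x+\boldsymbol\delta$, so that $s_k=\|\boldsymbol\delta\|$. The optimality condition of (3) gives $\mathbf p\in[-1,1]^n$ with

$$\mathbf g+\lambda\mathbf p=-\beta\mathbf d,\qquad p_i(x_i+d_i)=|x_i+d_i|\quad\text{for all }i.$$

Split $F=\phi+e$, where

$$\phi(\mathbf z)=f(\mathbf z)+\lambda\mathbf p^T\mathbf z,\qquad e(\mathbf z)=\sum_{i=1}^n\lambda\big(|z_i|-p_iz_i\big).$$

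The $i$th term of $e$ is nonnegative, $2\lambda$-Lipschitz, and zero at $x_i+d_i$. Since each $x_i^+$ is either $x_i$ or $x_i+d_i$,

$$e(\mathbf x^+)\le e(\mathbf x),\qquad e(\mathbf x^+)\le2\lambda\|\mathbf d-\boldsymbol\delta\|_1. \tag{10}$$

The function $\phi$ is convex, satisfies (2), and has $\nabla\phi(\mathbf x)=-\beta\mathbf d$. By (2) and (4), $\phi(\mathbf x^+)\le\phi(\mathbf x)-\beta s_k^2+\frac\beta2\rho_Ps_k^2$, that is,

$$F(\mathbf x^+)+as_k^2\le\phi(\mathbf x)+e(\mathbf x^+). \tag{11}$$

By (10), the right side is at most $F(\mathbf x)$. This is (5).

For (6), convexity and $\phi\le F$ give $\phi(\mathbf x)\le F(\mathbf x^*)+\beta C\|\mathbf d\|$. So, by (10) again, the right side of (11) is at most

$$F(\mathbf x^*)+\beta C\|\mathbf d\|+2\lambda\|\mathbf d-\boldsymbol\delta\|_1. \tag{12}$$

It remains to use the greedy rule. Let $\tau=\min_{j\in\mathcal P}m_j$. Outside the selected blocks we have $|d_i|\le\tau$, so

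$$\|\mathbf d\|^2\le n\tau^2+\sum_{j\in\mathcal P}n_j(m_j^2-\tau^2)\le\nu P\tau^2+\nu\sum_{j\in\mathcal P}(m_j^2-\tau^2)=\nu s_k^2.$$

The vector $\mathbf d-\boldsymbol\delta$ has at most $n-P$ nonzero entries, and its squared norm is $\|\mathbf d\|^2-s_k^2\le(\nu-1)s_k^2$. By the Cauchy–Schwarz inequality, (12) is therefore at most $F(\mathbf x^*)+\beta Ks_k$. ∎

### B. Summation

*Proof of Theorem III.2.* Put $M=\beta^2K^2/a=2\beta K^2/(2-\rho_P)$. Add $k$ times (5) to twice (6), and maximize over $s_k$ using $a>0$:

$$(k+2)h_{k+1}\le kh_k+2\beta Ks_k-(k+2)as_k^2\le kh_k+\frac M{k+2}.$$

Multiplying by $k+1$ shows that $k(k+1)h_k$ grows by at most $M$ per iteration. It starts at zero, so $k(k+1)h_k\le kM$, which is (7). Formula (8) is the case $\nu=n/P$. ∎

## V. Examples

The examples below are not part of the proof. They show that the restrictions in item a of Section III cannot be dropped when $C=\sup_k\|\mathbf x^k-\mathbf x^*\|$.

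Both use $n=800$, $\mathbf A=\mathbf I$, $f(\mathbf x)=\frac12\|\mathbf x-\mathbf b\|^2$, $\lambda=\frac12$ and $\beta=1$, so $\rho_P=\rho_n=1$. Let $b_i=\frac32$ for $i\le400$ and $b_i=0$ otherwise. The solution has $x_i^*=1$ for $i\le400$ and $x_i^*=0$ otherwise. At every point, (3) gives $\mathbf d=\mathbf x^*-\mathbf x$. Thus $C=20$, and changing one of the first 400 coordinates from 0 to 1 lowers $F$ by $\frac12$.

### A. Example: unequal blocks

Put the first 400 coordinates in one block, make each remaining coordinate its own block, and take $P=400$. Every iteration corrects one coordinate of the large block, so $h_k=(400-k)/2$ for $k\le400$. At $k=200$, the left side of (9) is $100$, while the right side is

$$\frac{2\big(20(2+\sqrt2)+20\big)^2}{200}=4(3+\sqrt2)^2<78.$$

### B. Example: the factor $\beta$

Make every coordinate its own block and take $P=1$, so that $h_1>0$. Now multiply $f$, $\lambda$ and $\beta$ by $t>0$. Assumption (2) still holds, and the iterates and the right side of (9) do not change. The left side is multiplied by $t$, so (9) fails at $k=1$ for large $t$.

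## VI. Conclusion

We have proved the $O(1/k)$ rate of GRock for $\rho_P<2$ and bounded iterates, with an explicit constant for every partition. Once the proximal subgradient is moved into the loss, the single inequality (11) gives both the decrease of the objective and the bound on the remaining error. For equal blocks, the result is the bound of Peng, Yan and Yin with the factor $\beta$ restored and the term $2\rho_n$ removed.
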